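\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem \ref{thm:char}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\setlist[enumerate]{label=(\roman*),itemsep=3pt,topsep=5pt}

\title{Estimate or Bet: A Short Proof of the Characterization\\of Feedback Graphs with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
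\maketitle

\begin{abstract}
Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren (2026) determined the minimax regret with switching costs of every feedback graph, up to logarithmic factors. The rate over $T$ rounds is $\sqrt T$ for strongly revealing graphs, $\gamma^{1/3}T^{2/3}$ for the other observable graphs with domination number $\gamma$, and $T$ for the rest. Their proof of the first rate uses tilted reversible Markov chains and a spectral comparison across time scales.

We give a short, elementary, and self-contained proof of the whole characterization. In each block of rounds, our learner tosses a coin. On heads it measures loss differences over a random window. On tails it looks at one random round of such a window and bets that the difference seen there will persist. The second moment of the measurement and the profit of the bet are governed by the same expected square, so one cancels the other. With $K$ actions, the regret is at most $44\min\{K,\lceil\log_2(KT)\rceil\}\sqrt{T\log K}$. This saves a logarithmic factor, and it gives the exact order $\Theta(\sqrt T)$ for each fixed strongly revealing graph.
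\end{abstract}

\section{Introduction}

When an online learner pays for every change of action, its regret depends sharply on what it gets to see. If all losses are revealed after each round, regret of order $\sqrt T$ over $T$ rounds remains possible \cite{KV05}. If only the incurred loss is revealed, the exponent rises to $2/3$ \cite{DDKP14}. Feedback graphs \cite{MS11,ACDK15} describe the situations in between: an edge from $i$ to $j$ means that $i$ \emph{observes} $j$, so that a learner playing $i$ is told the loss of $j$.

Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren \cite{CCC26} located the boundary between the two exponents. They call a graph \emph{strongly revealing} if, of any two distinct actions, one observes both. A graph is \emph{observable} if each action has an observer, and its \emph{domination number} $\gamma$ is then the least size of a set containing an observer of each action.

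\begin{theorem}[Characterization, \cite{CCC26}]
\label{thm:char}
Consider $K\ge2$ actions and $T\ge2$ rounds. Up to factors polylogarithmic in $K$ and $T$, the minimax regret with switching costs has order
\begin{enumerate}[nosep]
\item $\sqrt T$ for strongly revealing graphs;
\item $\min\{T,\gamma^{1/3}T^{2/3}\}$ for all other observable graphs;
\item $T$ for graphs that are not observable.
\end{enumerate}
\end{theorem}

The hard part is the upper bound in (i), and the only earlier proof that we know is the original one \cite[Sections~4--5 and Appendices~B--F]{CCC26}. There, a linear program distributes pairwise comparisons among the actions. The learner follows a reversible Markov chain with a random rate, tilts its transitions, and corrects its estimates by likelihood ratios. The analysis needs exponential tail bounds and a comparison of quadratic forms across dyadic bands of eigenvalues. This paper asks how much of that machinery the theorem requires.

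\paragraph{Contributions.}
We prove Theorem~\ref{thm:char} without any of these tools. Our algorithm, \proc{EstimateOrBet}, switches at most five times per block. Its analysis uses the textbook bound for exponential weights, a halving argument for tournaments, and the identity
\begin{equation}
\label{eq:square}
2\sum_{u<t}d_ud_t=\Bigl(\sum_td_t\Bigr)^2-\sum_td_t^2 .
\end{equation}
We also shorten the proofs of both bounds in (ii). Every explicit bound in the characterization of \cite{CCC26} is matched or improved (Section~\ref{sec:result}). In particular, the upper bound in (i) drops from $2^{40}\sqrt{T\log K}\log^2(eKT)$ to less than $64\sqrt{T\log K}\log(eKT)$.

\paragraph{Challenges and techniques.}
We keep the guiding principle of \cite{CCC26}: run exponential weights on blocks, and pay for the second moment of the estimates with loss saved inside each block. Two changes make the principle easy to carry out.
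\begin{enumerate}[wide=0pt]
\item \emph{Separating the two tasks.} In \cite{CCC26}, one trajectory both saves loss and produces the estimate, so the first task distorts the second. We let a coin choose between the tasks. An estimating block follows a schedule fixed in advance, and there is no distortion to correct.
\item \emph{Using one window for both.} In \cite{CCC26}, the saving and the second moment are different quadratic forms in the losses, and comparing them is the main technical step. We define both tasks on the same random window, whose length is the weight of the actions still to be estimated. The comparison then takes one line.
\end{enumerate}

\paragraph{Related work.}
Besides the principle above, we take from \cite{CCC26} the outline of the lower bound and the random pivots of Section~\ref{sec:pivots}, a weighted form of the greedy construction of dominating sets in tournaments \cite{MV88}. In \cite{CCC26} the pivots serve to bound the value of a linear program, whereas here the learner plays them.

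The closest other work is that of Gan \cite{Gan26}, who finds the exact order $(T/\log T)^{2/3}$ for bandits with switching costs and a fixed number of arms. Two devices that we use appear there. One is a randomly rotated two-action schedule with a prescribed marginal law. The other is a reaction to the loss of one random round, which cancels temporal cross terms in a second moment. That paper treats bandit feedback and compares its quadratic forms by Fourier analysis. Earlier, Streeter and McMahan \cite[Lemma~2]{SM12} used \eqref{eq:square} to compute the reward of gradient descent with a constant step size. Our bet follows that strategy in expectation.

In regime (ii), Arora, Marinov, and Mohri \cite{AMM19} first obtained an upper bound in terms of $\gamma$. We use ordinary mini-batching \cite{ADT12} with a random exploration round in each block, as in \cite{AK08}. The lower bound rests on the multiscale walk of Dekel, Ding, Koren, and Peres \cite{DDKP14}. In place of the vector-valued walk with random signs of \cite{CCC26}, we use a scalar walk with independent noise for each action, an idea of Shi, Lin, and Jiao \cite{SLJ22} that also appears in \cite{CZJ23}. The set of actions that carries the walk is found by thinning and sampling, following \cite{ACDK15,CCC26}.

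\section{Technical overview}

This section motivates the algorithm, and the proofs do not depend on it. Run exponential weights $w$ on blocks of $H$ rounds with a learning rate $\eta$ of about $1/H$, ignoring logarithms. With $O(1)$ switches per block, the regret is about $H+T/H$, plus $\eta$ times the second moments of the block estimates. The choice $H\approx\sqrt T$ therefore works if each block earns back about $1/H$ times its second moment.

\paragraph{Earning a square.}
Let $d_t$ be the loss difference of two actions on a window $J$ of $h$ rounds. Look at $d_u$ in one random round $u\in J$, and then commit to one of the two actions with a bias proportional to $d_u$. Compared with a fair choice, this saves $\frac1{2h}\sum_{u<t}d_ud_t$ on average. By \eqref{eq:square}, the saving is $(\sum_{t\in J}d_t)^2/(4h)$, up to an additive constant.

\paragraph{Estimating at the same price.}
We estimate all losses relative to an anchor $a\sim w$. Playing $a$ covers the actions that $a$ observes. Every other action observes $a$, because the graph is strongly revealing. So if $U$ is the set of actions not yet covered, a pivot drawn from $U$ can compare its own out-neighbors with $a$. On average it covers at least half the weight of $U$, so logarithmically many pivots suffice.

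To keep the law of its actions equal to $w$, the learner gives such a pivot a window of only $h\approx Hw(U)$ rounds. It must then scale the observations by $H/h$. The second moment is at most
\[
\frac{H^2}{h^2}\sum_{i\in U}w_i\Bigl(\sum_{t\in J}\bigl(\ell_t(i)-\ell_t(a)\bigr)\Bigr)^2
\approx H\cdot\E_c\,\frac1h\Bigl(\sum_{t\in J}\bigl(\ell_t(c)-\ell_t(a)\bigr)\Bigr)^2,
\]
where $\ell_t$ is the loss vector of round $t$ and $c$ is drawn from $w$ conditioned on $U$. This is $4H$ times what a bet between $c$ and $a$ earns on the same window, which is the ratio that we need.

\section{Setting and main result}

\subsection{Protocol and notation}

The learner knows the horizon $T$ and a directed graph $\mathcal G$ on $[K]=\{1,\dots,K\}$, possibly with self-loops. Losses $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before play. In round $t$ the learner picks an action $I_t$, possibly at random, and sees $\ell_t(j)$ for exactly those $j$ that $I_t$ observes. With $N_T=\sum_{t=2}^T\one\{I_t\ne I_{t-1}\}$, its regret is
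\[
\Reg_T=\E\Bigl[\sum_{t=1}^T\ell_t(I_t)+N_T\Bigr]-\min_i\sum_{t=1}^T\ell_t(i).
\]
The minimax regret is $\Reg_T^\star(\mathcal G)=\inf_{\text{learner}}\sup_{\ell}\Reg_T$. It is at most $T$, since the learner may keep one action throughout.

For a set $J$ of rounds, put $\Delta_J(i,j)=\sum_{t\in J}(\ell_t(i)-\ell_t(j))$. For a positive probability vector $w$, put $w(U)=\sum_{i\in U}w_i$ and $\|g\|_w^2=\sum_iw_ig_i^2$, and let $w|_U$ be $w$ conditioned on $U$. We write $e_i$ for the $i$-th unit vector and $\log$ for the natural logarithm.

Both of our algorithms use $B=\lceil T/H\rceil$ blocks of exactly $H$ rounds. We fill up the last block with simulated rounds of zero loss, which cannot decrease the regret. The \emph{cost} of a block is the loss incurred in it plus the number of its maximal intervals of constant action. The block costs add up to at least the total loss plus $N_T$.

\subsection{Strongly revealing graphs}

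Write $s\to i$ if $s=i$, or if $s$ observes both $s$ and $i$. We use only two properties of a strongly revealing graph.
\begin{enumerate}[label=(R\arabic*)]
\item For all actions $i$ and $j$, we have $i\to j$ or $j\to i$.
\item If $s\to i$ and $s\to j$, then a learner playing $s$ in round $t$ can compute $\ell_t(i)-\ell_t(j)$.
\end{enumerate}
Property (R1) is the definition. Property (R2) is trivial for $i=j$. For $i\ne j$, one of them differs from $s$, so $s$ has a self-loop, and hence $s$ observes both $i$ and $j$.

\subsection{Main result}
\label{sec:result}

We prove the characterization in the following explicit form.

\begin{restated}[Explicit form]
Let $K,T\ge2$, and put $m=\min\{K,\lceil\log_2(KT)\rceil\}$.
\begin{enumerate}
\item Every strongly revealing graph satisfies
\[
\tfrac14\sqrt T\le\Reg^\star_T(\mathcal G)\le44\,m\sqrt{T\log K}\le64\sqrt{T\log K}\,\log(eKT).
\]
\item Every other observable graph satisfies
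\[
\frac1{512}\Bigl(\frac T{\log_2(2T)}\Bigr)^{2/3}\max\Bigl\{1,\frac{\min\{\gamma,T\}}{\log^2(eK)}\Bigr\}^{1/3}
\le\Reg^\star_T(\mathcal G)\le\min\bigl\{5(\gamma\log K)^{1/3}T^{2/3},\,T\bigr\}.
\]
\item Every graph that is not observable satisfies $T/4\le\Reg^\star_T(\mathcal G)\le T$.
\end{enumerate}
\end{restated}

Two of these bounds differ from those of \cite{CCC26}. The upper bound in (i) has one logarithm fewer, and for fixed $K$ it is $O(\sqrt T)$, which \cite{CCC26} shows for $K=2$. The lower bound in (ii) is larger by the factor $2(\log_2(2T))^{1/3}$.

\subsection{Background}

Exponential weights with learning rate $\eta>0$ on vectors $g_1,\dots,g_B\in\R^K$ is the sequence of distributions $\pi_{b,i}\propto\exp(-\eta\sum_{b'<b}g_{b',i})$. The following standard bound \cite[Chapter~11]{LS20} holds for every sequence of vectors, however generated.

\begin{lemma}[Exponential weights]
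\label{lem:ew}
If $\eta\|g_b\|_\infty\le1$ for all $b$, then for every action $i$,
\[
\sum_{b=1}^B\Bigl(\ip{\pi_b-e_i}{g_b}-\eta\|g_b\|_{\pi_b}^2\Bigr)\le\frac{\log K}\eta .
\]
\end{lemma}

\begin{proof}
Let $\Phi_b=\sum_j\exp(-\eta\sum_{b'<b}g_{b',j})$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\log(\Phi_{b+1}/\Phi_b)\le-\eta\ip{\pi_b}{g_b}+\eta^2\|g_b\|^2_{\pi_b}$. Sum over $b$, and use $\Phi_1=K$ and $\log\Phi_{B+1}\ge-\eta\sum_bg_{b,i}$.
\end{proof}

\section{An algorithm for strongly revealing graphs}

\subsection{The outer loop}

\proc{EstimateOrBet} has three parameters: a block length $H$, a number $m$ of pivots, and a learning rate $\eta$. In block $b$, it takes the exponential-weights distribution $\pi_b$ and forms
\[
w=\Bigl(1-\frac1H\Bigr)\pi_b+\frac1{KH}\one .
\]
It then plays the block by \proc{PlayBlock}$(w)$ (Algorithm~\ref{alg:block}), which returns the vector $g_b$ for the update. All draws below use fresh randomness.

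\subsection{Pivots and bets}
\label{sec:pivots}

\paragraph{Pivots.}
Let $U_1=[K]$. For $k=1,\dots,m$, draw a pivot $s_k\sim w|_{U_k}$ and put
\[
U_{k+1}=\{i\in U_k:s_k\not\to i\}.
\]
If $U_k$ is empty, no pivot is drawn and $U_{k+1}$ is empty. The first pivot $a=s_1$ is the \emph{anchor}.

\paragraph{Bets.}
Given actions $c,a$ and a nonempty set $J$ of rounds, \proc{Bet}$(c,a,J)$ draws $u$ uniformly from $J$ and plays the rounds of $J$ as follows.
\begin{enumerate}
\item In the rounds $t<u$, it holds one of $c$ and $a$, chosen by a fair coin.
\item In round $u$, it plays $c$ if $c\to a$, and $a$ otherwise. By (R1) and (R2), it learns $d_u=\ell_u(c)-\ell_u(a)$.
\item In the rounds $t>u$, it holds one action, which is $a$ with probability $(1+d_u)/2$ and $c$ otherwise.
\end{enumerate}

\subsection{The block procedure}

\begin{algorithm}[ht]
\caption{\proc{PlayBlock}$(w)$, with the rounds of the block numbered $1,\dots,H$}
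\label{alg:block}
\begin{algorithmic}[1]
\STATE Draw the pivots, obtaining the sets $U_1\supseteq\dots\supseteq U_{m+1}$ and the anchor $a$.
\STATE Draw $k$ uniformly from $[m]$, and put $h=\lceil Hw(U_k)\rceil$.
\STATE Let the window $J$ be a uniformly random cyclic shift of $\{1,\dots,h\}$ within the block.
\STATE Draw $c\sim w|_{U_k}$ and $z\sim w|_{[K]\setminus U_k}$.
\IF{a fair coin shows heads}
\STATE \emph{Estimate.} Play $s_k$ on $J$ and $z$ outside $J$.
\STATE Return $g$, where $g_i=\frac{2mH}h\Delta_J(i,a)$ for $i\in U_k\setminus U_{k+1}$, and $g_i=0$ for all other $i$.
\ELSE
\STATE \emph{Bet.} Run \proc{Bet}$(c,a,J)$ on $J$. Outside $J$, hold one of $z$ and $a$, chosen by a fair coin.
\STATE Return $g=0$.
\ENDIF
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:block}, draws from an empty set are skipped, as their results are never needed. If $U_k=[K]$, then $J$ is the whole block and $z$ is not used. If $U_k$ is empty, then so is $J$: the actions $s_k$ and $c$ are not used, $g=0$, and the whole block is played by the rule for rounds outside $J$.

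\subsection{Choice of parameters}

Put
\[
m=\min\{K,\lceil\log_2(KT)\rceil\},\qquad
H=\Bigl\lfloor\frac1{2m}\sqrt{\frac T{\log K}}\Bigr\rfloor,\qquad
\eta=\frac1{32m^2H}.
\]
If $H<2$, the algorithm instead keeps one action throughout.

\begin{theorem}[Upper bound for strongly revealing graphs]
\label{thm:upper}
Let $K,T\ge2$. On every strongly revealing graph and every loss sequence, \proc{EstimateOrBet} has $\Reg_T\le44\,m\sqrt{T\log K}$.
\end{theorem}

The algorithm uses $O(mK)$ arithmetic operations per block and $O(K)$ per round.

\section{Analysis of \proc{EstimateOrBet}}

\subsection{Reduction to one block}

The theorem follows from a statement about one call of the block procedure, proved in Section~\ref{sec:block-proof}.

\begin{proposition}[One block]
\label{prop:block}
Suppose that $w_i\ge1/(KH)$ for all $i$ and that $m\ge\min\{K,\log_2(KH^2)\}$. Let $L$ be the sum of the loss vectors of the block. The output $g$ and the cost $C$ of \proc{PlayBlock}$(w)$ satisfy $\|g\|_\infty\le2mH$ and
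\begin{align}
\bigl|\E g_i-(L_i-\ip wL)\bigr|&\le1\quad\text{for every }i,\label{eq:mean}\\
\E C&\le\ip wL+6-\frac{\E\|g\|_w^2}{16m^2H}.\label{eq:cost}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $R=m\sqrt{T\log K}$, so that $H=\lfloor T/(2R)\rfloor$. If $H<2$, the regret is at most $T<4R$. So let $H\ge2$. Since $H^2\le T$, Proposition~\ref{prop:block} applies to each block, conditionally on the past.

Fix an action $i$ and a block, condition on the past, and drop the block index. The definition of $w$ gives $\ip wL\le\ip\pi L+1$ and $\pi\le2w$. Hence
\[
\E C-L_i\le\ip{\pi-e_i}L+7-\eta\,\E\|g\|_\pi^2
\le\E\bigl[\ip{\pi-e_i}g-\eta\|g\|_\pi^2\bigr]+9 .
\]
The first step uses \eqref{eq:cost}. The second uses \eqref{eq:mean}, together with the facts that the entries of $\pi-e_i$ sum to zero and $\|\pi-e_i\|_1\le2$. As $\eta\|g\|_\infty\le1$, summing over the blocks and applying Lemma~\ref{lem:ew} gives
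\[
\Reg_T\le32m^2H\log K+9\lceil T/H\rceil .
\]
The first term is at most $16R$. From $H\ge2$ we get $H\ge T/(3R)$ and $R\ge4m^2\log K>9$. The second term is therefore at most $27R+9\le28R$.
\end{proof}

\subsection{Two lemmas}

The first lemma is the halving argument of \cite[Appendix~E]{CCC26}.

\begin{lemma}[Pivots]
\label{lem:pivots}
If $i\in U_k\setminus U_{k+1}$, then playing $s_k$ in round $t$ reveals $\ell_t(i)-\ell_t(a)$. Moreover, $\Prb(i\in U_{m+1})\le2^{-m}/w_i$ for every $i$, and $U_{m+1}$ is empty if $m\ge K$.
\end{lemma}

\begin{proof}
For $i\in U_k\setminus U_{k+1}$ we have $s_k\to i$ by definition. We also have $s_k\to a$. This is trivial for $k=1$, and for $k\ge2$ it follows from (R1), because $s_k\in U_2$ means $a\not\to s_k$. Now (R2) gives the first claim.

By (R1), the relation $s\not\to i$ holds for at most one order of each pair, and never for $s=i$. So for nonempty $U_k$,
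\[
\E\bigl[w(U_{k+1})\bigm|U_k\bigr]=\frac1{w(U_k)}\sum_{s,i\in U_k:\;s\not\to i}w_sw_i\le\frac{w(U_k)}2 .
\]
Thus $w_i\Prb(i\in U_{m+1})\le\E\,w(U_{m+1})\le2^{-m}$. The last claim holds because each pivot removes itself.
\end{proof}

\begin{lemma}[Bets]
\label{lem:bet}
If $|J|=h\ge1$, the expected loss of \proc{Bet}$(c,a,J)$ on $J$ is at most
\[
\sum_{t\in J}\frac{\ell_t(c)+\ell_t(a)}2-\frac{\Delta_J(c,a)^2}{4h}+\frac34 .
\]
\end{lemma}

\begin{proof}
Put $d_t=\ell_t(c)-\ell_t(a)\in[-1,1]$. Given $u$, the expected loss in round $t\in J$ minus $(\ell_t(c)+\ell_t(a))/2$ is zero for $t<u$, at most $\frac12$ for $t=u$, and $-d_ud_t/2$ for $t>u$. Summing over $t$, averaging over $u$, and using \eqref{eq:square}, we bound the total difference by
\[
\frac12-\frac1{2h}\sum_{u,t\in J:\;u<t}d_ud_t
=\frac12-\frac{\Delta_J(c,a)^2-\sum_{t\in J}d_t^2}{4h}
\le\frac34-\frac{\Delta_J(c,a)^2}{4h}.\qedhere
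\]
\end{proof}

\subsection{Proof of the bound for one block}
\label{sec:block-proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
The learner can compute $g$ by Lemma~\ref{lem:pivots}, and $|\Delta_J(i,a)|\le h$ gives $\|g\|_\infty\le2mH$. We first compute the mean of $g$. We then bound both its second moment and the cost in terms of
\[
\Gamma=\E\Bigl[\frac{\Delta_J(c,a)^2}h\Bigr],
\]
where the ratio is read as zero when $J$ is empty.

\emph{Mean.} Condition on the pivots. If $i\in U_{m+1}$, then $g_i=0$. Otherwise $i\in U_k\setminus U_{k+1}$ for exactly one index $k\in[m]$. With probability $1/(2m)$, this index is drawn and the coin shows heads, and then each round lies in $J$ with probability $h/H$. Therefore
\[
\E g_i=\E\bigl[\one\{i\notin U_{m+1}\}(L_i-L_a)\bigr].
\]
Since $a\sim w$, we have $\E L_a=\ip wL$. So the left side of \eqref{eq:mean} is at most $H\,\Prb(i\in U_{m+1})$. By Lemma~\ref{lem:pivots}, this is zero if $m\ge K$, and at most $KH^22^{-m}\le1$ otherwise.

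\emph{Second moment.} Condition on the pivots, $k$, and $J$. If $J$ is empty, then $g=0$. Otherwise the conditional mean of $\|g\|_w^2$ is at most
\[
\frac12\Bigl(\frac{2mH}h\Bigr)^2\sum_{i\in U_k}w_i\,\Delta_J(i,a)^2
\le2m^2H\sum_{i\in U_k}\frac{w_i}{w(U_k)}\,\frac{\Delta_J(i,a)^2}h,
\]
because $H/h\le1/w(U_k)$. The conditional law of $c$ is $w|_{U_k}$, so taking expectations gives
\begin{equation}
\label{eq:second}
\E\|g\|_w^2\le2m^2H\,\Gamma .
\end{equation}

\emph{Loss.} Let $x$ stand for either $s_k$ or $c$, and let $Y(x)$ be the loss of playing $x$ on $J$ and $z$ outside $J$. Condition on $k$ and $U_k$ only. Since $k$ is independent of the pivots, $x$ has law $w|_{U_k}$ in both cases, and $J$ is independent of $(x,z)$. The conditional mean of $Y(x)$ is thus
\[
\frac hH\ip{w|_{U_k}}L+\Bigl(1-\frac hH\Bigr)\ip{w|_{[K]\setminus U_k}}L,
\]
where a term with an empty set is omitted. With $w(U_k)$ in place of $h/H$, this expression equals $\ip wL$. The two coefficients differ by at most $1/H$, and $L\in[0,H]^K$, so $\E Y(x)\le\ip wL+1$.

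On heads, the expected loss is $\E Y(s_k)\le\ip wL+1$. On tails, Lemma~\ref{lem:bet} on $J$ and the fair choice outside $J$ bound the expected loss by
\[
\frac{\E Y(c)+\E L_a}2-\frac\Gamma4+\frac34\le\ip wL-\frac\Gamma4+\frac54 .
\]

\emph{Switches.} The window and its complement cut the block into at most three intervals. On heads the action is constant on each of them. On tails it is constant on each of at most five intervals, since round $u$ adds at most two cuts. Averaging over the coin gives
\[
\E C\le\ip wL-\frac\Gamma8+\frac98+4 .
\]
Together with \eqref{eq:second}, this proves \eqref{eq:cost}.
\end{proof}

\section{The remaining graphs}

\subsection{Observable graphs: one exploration round per block}

\begin{theorem}[Upper bound for observable graphs]
\label{thm:explore}
For $K\ge2$, every observable graph satisfies $\Reg_T^\star(\mathcal G)\le5(\gamma\log K)^{1/3}T^{2/3}$.
\end{theorem}

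\begin{proof}
Put $d=\gamma\log K$ and $y=(T/d)^{1/3}$, so that the claimed bound is $5dy^2$. If $y\le5$, this is at least $T$. Otherwise take $H=\lceil4y\rceil\le5y$. Since $dy^2\ge25\log2>12$, the number of blocks satisfies
\[
d\le dy^2/5\le B\le dy^2/4+1\le dy^2/3 .
\]
Fix a set $D$ of $\gamma$ actions that contains an observer $o(i)$ of each action $i$. In block $b$, draw one action from $\pi_b$ and hold it, except in a uniformly random round $u$, in which a uniformly random $s\in D$ is played. Update exponential weights with
\[
g_{b,i}=\gamma H\bigl(\ell_u(i)-\tfrac12\bigr)\one\{s=o(i)\},
\qquad
\eta=\frac2H\sqrt{\frac{\log K}{\gamma B}} .
\]
Then $\eta\|g_b\|_\infty\le\sqrt{d/B}\le1$. Given the past, a block with loss sum $L$ has $\E g_{b,i}=L_i-H/2$ and $\E g_{b,i}^2\le\gamma H^2/4$, and its expected cost is at most $\ip{\pi_b}L+4$. Lemma~\ref{lem:ew} now gives
\[
\Reg_T\le\frac{\log K}\eta+\frac{\eta B\gamma H^2}4+4B=H\sqrt{dB}+4B\le\Bigl(\frac5{\sqrt3}+\frac43\Bigr)dy^2\le5dy^2 .\qedhere
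\]
\end{proof}

\subsection{Lower bounds}

From now on, $K,T\ge2$, $\Lambda=\log_2(2T)$, and $\kappa=\log(eK)$. We start with two classical constructions.

\begin{lemma}[Elementary lower bounds]
\label{lem:elementary}
Every graph has $\Reg^\star_T(\mathcal G)\ge\sqrt T/4$. A graph that is not observable has $\Reg^\star_T(\mathcal G)\ge T/4$.
\end{lemma}

\begin{proof}
Take independent uniform signs $\epsilon_1,\dots,\epsilon_T$ with sum $Z$. Give actions $1$ and $2$ the losses $(1\pm\epsilon_t)/2$, and all other actions loss one. Any learner has expected loss at least $T/2$, while the best action has loss $(T-|Z|)/2$. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{T/3}$, which gives the first claim.

Now let $i$ have no observer. Give every other action loss $\frac12$, and give $i$ either loss zero in all rounds or loss one in all rounds. The expected number $x$ of plays of $i$ is the same in both cases. The two regrets are at least $(T-x)/2$ and $x/2$, so one of them is at least $T/4$.
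\end{proof}

The bound of order $T^{2/3}$ comes from the next two statements, which are proved in Appendix~\ref{app:lower}.

\begin{proposition}[Hard sets]
\label{prop:lower}
Let $S$ be a set of at least two actions and let $r\ge1$. Suppose that each action in $S$ observes at most one element of $S$, and each action outside $S$ observes at most $r$ elements of $S$. Then
\[
\Reg_T^\star(\mathcal G)\ge\frac1{128}\Bigl(\frac{\min\{|S|,T\}}r\Bigr)^{1/3}\Bigl(\frac T\Lambda\Bigr)^{2/3}.
\]
\end{proposition}

\begin{lemma}[Large hard sets]
\label{lem:hard-set}
An observable graph with $\gamma\ge64\kappa$ has a set $S$ of size at least $\gamma/(32\kappa)$ that satisfies the hypotheses of Proposition~\ref{prop:lower} with $r=\kappa$.
\end{lemma}

\subsection{Completing the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:explore} and the trivial bound $T$. The last inequality in (i) holds because $m\le\log(eKT)/\log2$ and $44/\log2<64$. Lemma~\ref{lem:elementary} gives the lower bounds in (i) and (iii).

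For the lower bound in (ii), put $M=\max\{1,\min\{\gamma,T\}/\kappa^2\}$. It suffices to apply Proposition~\ref{prop:lower} with some $S$ and $r$ such that $\min\{|S|,T\}/r\ge M/64$. Since the graph is not strongly revealing, it has two distinct actions neither of which observes both. If $M\le64$, take this pair as $S$, with $r=2$. If $M>64$, then $\gamma>64\kappa^2\ge64\kappa$, and the set of Lemma~\ref{lem:hard-set} has $\min\{|S|,T\}/\kappa\ge M/32$.
\end{proof}

\subsection*{AI methodology}
This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

\appendix

\section{Proofs for the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The hypotheses pass to every subset of $S$ with at least two elements, so we may assume that $n=|S|\le T$. Put
\[
\sigma^2=\frac1{512\Lambda},\qquad
\vartheta=\frac1{16}\Bigl(\frac n{r\Lambda^2T}\Bigr)^{1/3}\le\frac1{16}.
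\]
The claimed bound is $\vartheta T/8$. Suppose that some learner has worst-case regret $R<\vartheta T/8$. By Lemma~\ref{lem:elementary}, $R\ge\frac13$. Let $T_j$ count its plays of $j\in S$, and let $T_\circ$ count its plays outside $S$.

\emph{The walk.} Let $p(t)$ be $t$ with its lowest nonzero binary digit set to zero. Put $W_0=0$ and $W_t=W_{p(t)}+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. Each $W_t$ is a sum of at most $\Lambda$ of them, so Chebyshev's inequality gives $\Prb(|W_t|>\frac18)\le\frac18$.

The intervals $(p(t),t]$ have at most $\Lambda$ different lengths, and those of equal length are disjoint. So each round lies in at most $\Lambda$ of them. Let $I_0$ be a dummy action. If $I_t\ne I_{p(t)}$, then $I_u\ne I_{u-1}$ for some $u\in(p(t),t]$, and therefore
\begin{equation}
\label{eq:width}
\sum_{t=1}^T\one\{I_t\ne I_{p(t)}\}\le\Lambda(N_T+1).
\end{equation}

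\emph{The environments.} Let $\operatorname{clip}$ denote projection onto $[\frac14,\frac34]$. In environment $j\in S\cup\{0\}$, every action outside $S$ has loss one. Given the walk, the losses $\ell_t(v)$ with $v\in S$ and $t\in[T]$ are independent Bernoulli variables with means
\[
\operatorname{clip}\bigl(\tfrac12+W_t-\vartheta\one\{v=j\}\bigr).
\]
Write $\E_j$ for expectation in environment $j$. Given the walk, $I_t$ is independent of $\ell_t$. So the expected regret against a fixed action, which is at most $R$, can be computed from these means.

In environment $0$, all elements of $S$ have the same mean, which is at most $\frac34$. In environment $j\in S$, action $j$ always has the smallest mean, with a margin of at least $\vartheta$ whenever $|W_t|\le\frac18$. Hence
\begin{equation}
\label{eq:regrets}
R\ge\E_0\bigl[N_T+\tfrac14T_\circ\bigr],
\qquad
R\ge\vartheta\bigl(\tfrac78T-\E_jT_j\bigr)\quad\text{for }j\in S.
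\end{equation}

\emph{Information.} Let $y_t^j=1$ if $I_t\in S$ and $I_t$ observes $j$. Let $y_t^j=0$ otherwise, including when $t=0$ or $j=0$. In environment $j$, put $O_t=W_t-\vartheta y_t^j$. Consider the transcript that lists the learner's random seed and then, for each round, $I_t$, $O_t$, and the observed losses. Let $Q_j$ be its law. For $j\in S$, we bound $\mathrm{KL}(Q_0\Vert Q_j)$ by the chain rule, conditioning each entry on the earlier ones.
\begin{itemize}
\item The seed and the actions contribute nothing.
\item Under $Q_j$, the entry $O_t$ is Gaussian with mean $O_{p(t)}-\vartheta(y_t^j-y^j_{p(t)})$ and variance $\sigma^2$. Under $Q_0$ its mean is $O_{p(t)}$. It contributes $\vartheta^2(y_t^j-y_{p(t)}^j)^2/(2\sigma^2)$.
\item If $I_t\in S$, at most one loss from $S$ is observed. In every environment this loss is Bernoulli with mean $\operatorname{clip}(\frac12+O_t)$, so it contributes nothing.
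\item If $I_t\notin S$, then $O_t=W_t$, and only the loss of $j$ can have different laws under $Q_0$ and $Q_j$. Its two means $\alpha,\beta\in[\frac14,\frac34]$ differ by at most $\vartheta$. If it is observed, it contributes at most $(\alpha-\beta)^2/(\beta(1-\beta))\le6\vartheta^2$.
\end{itemize}
The vector $(y_t^j)_{j\in S}$ depends only on $I_t$ and has at most one nonzero entry. Thus $\sum_{j\in S}(y^j_t-y^j_{p(t)})^2\le2\cdot\one\{I_t\ne I_{p(t)}\}$. Summing over $j$, and using \eqref{eq:width} and then \eqref{eq:regrets}, we get
\[
\sum_{j\in S}\mathrm{KL}(Q_0\Vert Q_j)
\le\vartheta^2\,\E_0\bigl[512\Lambda^2(N_T+1)+6rT_\circ\bigr]
\le512\,r\Lambda^2\vartheta^2(R+1).
\]
Since $R+1\le4R<\vartheta T/2$, this is at most $256\,r\Lambda^2\vartheta^3T=n/16$.

\emph{Conclusion.} Pinsker's inequality gives $\E_jT_j\le\E_0T_j+T\sqrt{\mathrm{KL}(Q_0\Vert Q_j)/2}$. Averaging over $j\in S$ and using the concavity of the square root,
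\[
\frac1n\sum_{j\in S}\E_jT_j\le\frac Tn+\frac T{\sqrt{32}}\le\frac34T .
\]
The second inequality in \eqref{eq:regrets} now gives $R\ge\vartheta T/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard-set}]
Put $f=2\kappa/\gamma\le\frac1{32}$. There is a nonempty set $A$ of which no action observes more than a fraction $f$. Otherwise, $\gamma-1$ greedily chosen actions would leave at most $K(1-f)^{\gamma-1}\le Ke^{-\kappa}<1$ actions unobserved, contrary to the definition of $\gamma$. Since each element of $A$ has an observer, we also have $1/|A|\le f$.

Draw $n=\lceil1/(8f)\rceil$ independent uniform samples from $A$. Call a sample \emph{bad} if it equals or observes another sample. Each sample is bad with probability at most $2f(n-1)\le\frac14$. By Markov's inequality, the probability that more than half of them are bad is at most $\frac12$.

Next, $nf\le1/e$. So a given action observes at least $\lceil\kappa\rceil$ of the samples with probability at most $(nf)^{\lceil\kappa\rceil}\le e^{-\kappa}=1/(eK)$. The probability that some action does so is at most $1/e$.

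As $\frac12+\frac1e<1$, some outcome avoids both events. Let $S$ consist of its samples that are not bad. They are distinct, none of them observes another, and no action observes more than $\kappa$ of them. Finally, $|S|\ge n/2\ge\gamma/(32\kappa)\ge2$.
\end{proof}

\end{document}
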